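# Recovering All but O(ℓ) Intervention Targets with ℓ Latent Parents: Single-Node and Noise Interventions in Generic Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under latent confounding, conditional independence and invariance tests locate unknown intervention targets only up to a superset, and one latent variable can make this superset the entire graph. This paper shows that much less is lost in linear structural equation models with generic parameters. The graph is an arbitrary unknown DAG with $p$ observed nodes and any number of latent ones. The targets are observed and have $\ell$ latent parents in total. If each experiment is a soft intervention on one node, a polynomial-time algorithm names all but at most $2\ell$ targets and never names a wrong node. The bound $2\ell$ is optimal. If one experiment changes only noise variances, at any number of nodes, two covariance matrices determine all but at most $6\ell$ targets and their total causal effects, in time $p^{O(\ell+1)}$. This error is optimal up to a constant factor. If one experiment also changes edge weights at many nodes, an error of order $\ell\log(p/\ell)$ can be forced, so no bound in terms of $\ell$ alone exists. The guarantees concern population covariances, and neither algorithm needs to know $\ell$.

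## 1 INTRODUCTION

A causal model describes how a local change spreads through a system. When the model is a directed acyclic graph (DAG), a soft intervention modifies the mechanisms of some nodes, called its targets, and the effects reach their descendants. Often the change is observed and its location must be inferred. A fault in one service disturbs many others, and a drug acting on one protein alters a whole pathway. Such systems also tend to have unmeasured common causes, such as network load or cell state.

Latent variables limit what invariance can reveal. Jaber et al. [2020] characterized the models that conditional independence and invariance tests cannot distinguish. It follows from their work that these tests determine only a superset of the targets. Varıcı et al. [2022] call its members the *effective intervention targets*. They estimate this set in linear structural equation models (SEMs) from differences of precision matrices, in time exponential in the number of affected nodes.

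The effective targets can be far from the true ones. If one latent variable is a parent of every observed node, then every descendant of a target is an effective target. The question of this paper is therefore: **how many of the true targets can latent variables actually hide?**

**Contributions:** Let $\ell$ be the number of latent nodes with a child among the targets. We assume linear SEMs, observed targets and generic parameters, and we work with population covariances.

- For single-node soft interventions, the worst-case answer is exactly $2\ell$. A polynomial-time algorithm names all other targets and makes no false claim (Theorems 1 and 3).
- For interventions that change only noise variances, the worst-case answer is $\Theta(\ell)$, even if a single experiment hits all the targets at once. All but $6\ell$ targets and their total effects are recovered, in polynomial time for each fixed $\ell$ (Theorems 2 and 3).
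- Some restriction on the interventions is necessary. If one experiment changes edge weights at many nodes, each latent variable can hide logarithmically many targets (Theorem 4).

The upper bounds do not depend on the size or degrees of the graph, the number of targets, or the number of other latent nodes. A target may share a latent parent with its own children. The bounds are informative when the targets sufficiently outnumber their latent parents, as in a large perturbation screen with a few hidden factors.

Two studies are closest to this one. We use the intervention model of Varıcı et al. [2022], but estimate the true targets. Section 6 gives models with $\ell=1$ in which their estimand is the whole graph and our first algorithm misses at most two targets. Taeb et al. [2021] also treat unknown targets with few latent variables, and they allow those variables to be perturbed. Their guarantees need either a sparse graph with dense latent effects or approximate knowledge of the latent perturbations. We keep the latent mechanisms fixed and impose no condition on the graph.

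## 2 RELATED WORK

**Target estimation without latent variables.** Varıcı et al. [2021] recover targets from precision differences in causally sufficient linear models. Li et al. [2024] locate a root cause by searching over permuted Cholesky factorizations. Schkoda and Janzing [2026] show that the precision matrix maps a propagated shift to a vector supported on the root cause and its parents, and they intersect this support with the affected nodes. Lemma 1(a) and Algorithm 1 build on that observation, which covers the unconfounded case.

**Supersets under latent confounding.** Mooij et al. [2020] and Jaber et al. [2020] learn targets jointly with an equivalence class of graphs. Yang et al. [2024] obtain a smaller candidate set when the intervened noises can first be recovered. Schkoda and Janzing [2026] describe the shortlist that their method returns with latent variables. These results describe supersets graphically. They do not bound the error by the number of latent variables.

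**Exact identification under further assumptions.** Sparse-plus-low-rank methods remove confounding when the graph is sparse and the latent effects are spread out [Chandrasekaran et al., 2012, Frot et al., 2019]. Other methods identify the whole graph when the environments perturb essentially every node [Rothenhäusler et al., 2015, Zhang and Li, 2026, Xu et al., 2026]. Li [2026] studies partial coverage under confounding with known targets, and also uses the rank-two form of a single-node covariance change.

**Algebraic tools.** Squires et al. [2023] process the spans of precision differences in causal order for causal disentanglement. Our counting of rank increases follows the theory of minimal rank completions of triangular patterns [Woerdeman, 1989]. Off-diagonal minors are standard constraints in factor analysis [Drton et al., 2007]. The limit in the proof of Lemma 4 is the usual torus degeneration of a flag [Gelfand and Serganova, 1987].

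## 3 PRELIMINARIES

Let $\mathcal D$ be a DAG with observed nodes $\mathbf V$ and latent nodes $\mathbf L$, and let $p=|\mathbf V|$. Latent nodes may have parents of either kind. The variables satisfy

$$X=B^\top X+\epsilon ,\tag{1}$$

where $B_{t,i}$ is the weight of the edge $t\to i$. The noises are centered and uncorrelated, with variances $\sigma_i^2>0$. We write $\Sigma=\mathrm{Cov}(X_{\mathbf V})$ and $\Theta=\Sigma^{-1}$.

For $i\in\mathbf V$, the sets $\mathsf{an}(i)$ and $\mathsf{de}(i)$ contain its *observed* ancestors and descendants, including $i$. The connecting paths may pass through latent nodes. Unit vectors are denoted by $e_v$, the vectors supported on $C$ by $\mathbb R^C$, and the restriction of a vector or subspace to the coordinates in $C$ by $\cdot|_C$.

**Total Effects:** Let $a_i\in\mathbb R^{\mathbf V}$ be the observed part of the $i$-th column of $(\mathrm{Id}-B^\top)^{-1}$. The entry $a_i(v)$ is the total effect of $X_i$ on $X_v$. Also define

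$$m_i=e_i-\sum_{t\in\mathbf V}B_{t,i}\,e_t .$$

Then $a_i(i)=m_i(i)=1$, the vector $a_i$ is supported on $\mathsf{de}(i)$, and $m_i$ is supported on $\mathsf{an}(i)$.

**Off-Diagonal Rank:** The *off-diagonal rank* of a square matrix is the largest size of a nonsingular submatrix with disjoint row and column index sets. It is at most $r$ for the sum of a diagonal matrix and a matrix of rank $r$.

## 4 PROBLEM STATEMENT

**Soft Intervention Model.** Besides the observational setting, there are $n$ interventional settings. Setting $s$ has an unknown target set $\mathbf I^{(s)}\subseteq\mathbf V$. Each of its targets receives a new noise variance, and any subset of the edges into its targets receives new weights. This subset may include edges from latent parents. The setting is *single-node* if $|\mathbf I^{(s)}|=1$. It is a *noise intervention* if no weight changes.

We denote its observed covariance by $\Sigma^{(s)}$ and set

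$$\Gamma^{(s)}=\Sigma^{(s)}-\Sigma,\qquad \Delta^{(s)}=(\Sigma^{(s)})^{-1}-\Theta .$$

Let $\mathbf I=\bigcup_s\mathbf I^{(s)}$ and $k=|\mathbf I|$, and define

$$\ell=\big|\{z\in\mathbf L:\ z\text{ has a child in }\mathbf I\}\big| .$$

**Genericity.** A *structure* specifies the graph, the target sets and the edges that change in each setting. Its parameters are the weights, the variances and their new values. A statement holds *generically* if, for each structure, it holds outside the zero set of a nonzero polynomial in the parameters.

For a given structure, each proof uses finitely many matrices with entries rational in the parameters. We exclude the zeros of their denominators and of their minors that are not identically zero. The remaining set is open and has full measure, and each of these matrices has constant rank on it. In particular, the support of $a_i$ is exactly $\mathsf{de}(i)$.

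**Problem Statement.** Given only $\Sigma,\Sigma^{(1)},\dots,\Sigma^{(n)}$, identify as many true targets as possible. The graph, $k$ and $\ell$ are unknown.

## 5 MAIN RESULTS AND ALGORITHMS

**Overview.** Without confounding, $\Theta a_i$ is proportional to $m_i$, and $i$ is the only node in the supports of both $a_i$ and $m_i$. Confounding can corrupt every entry of every vector $\Theta a_i$. However, all the corruptions lie in one subspace of dimension at most $\ell$. We process the targets in causal order, so that the earlier targets reveal this subspace to the later ones.

When one experiment hits many targets, the vectors $a_i$ must first be separated from each other. We do this with a Cholesky factorization of the covariance difference. A rank test certifies that almost all columns of the factorization are true total effects.

### 5.1 THEORETICAL RESULTS

**Lemma 1.** *There is a subspace $\mathcal U\subseteq\mathbb R^{\mathbf V}$ of dimension at most $\ell$ such that the following hold.*

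*(a) For each $i\in\mathbf I$, $\Theta a_i=\sigma_i^{-2}m_i+u_i$ with $u_i\in\mathcal U$.*

*(b) The matrix $(a_t^\top\Theta a_i)_{t,i\in\mathbf I}$ has off-diagonal rank at most $\ell$.*

*(c) If $\mathbf I^{(s)}=\{i\}$ and the parameters are generic, the diagonal of $\Gamma^{(s)}$ has support $\mathsf{de}(i)$, and*

$$\Theta a_i\in\mathrm{col}(\Delta^{(s)})\subseteq\mathbb R^{\mathsf{an}(i)}+\mathcal U .$$

For the rest of this subsection, consider one noise intervention with target set $\mathbf I$. Let $\delta_i$ be the change in the noise variance of $i$, which may have either sign. The covariance difference is

$$\Gamma=\sum_{i\in\mathbf I}\delta_i\,a_ia_i^\top .\tag{2}$$

**Definition 1 (Pivot sequence).** *Set $\Gamma_0=\Gamma$. At step $j$, let $C_j=\{v:[\Gamma_{j-1}]_{v,v}\ne0\}$, and stop if this set is empty. Otherwise, choose a pivot $v_j\in C_j$ and set*

$$b_j=\frac{\Gamma_{j-1}e_{v_j}}{[\Gamma_{j-1}]_{v_j,v_j}},\qquad \Gamma_j=\Gamma_{j-1}-[\Gamma_{j-1}]_{v_j,v_j}\,b_jb_j^\top .$$

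Generically, every pivot sequence has exactly $k$ steps (Section B).

**Definition 2 (Certificate).** *Step $j$ is* free *if $\Theta b_j$ agrees on $C_j\setminus\{v_j\}$ with a linear combination of $\Theta b_1,\dots,\Theta b_{j-1}$. Otherwise it is* charged. *A pivot sequence is* $r$-certified *if it has at most $r$ charged steps and the matrix $Z=(b_j^\top\Theta b_l)_{j,l}$ has off-diagonal rank at most $r$.*

The next lemma is the main step. It applies to every certified sequence, however its order relates to the true graph.

**Lemma 2.** *Generically, every $r$-certified pivot sequence satisfies $v_j\in\mathbf I$ and $b_j=a_{v_j}$ for all but at most $5r+\ell$ indices $j$.*

There can be exponentially many pivot sequences, so we restrict the search. Fix a numbering of $\mathbf V$. At any step, the *default pivot* is the first node whose choice would make that step free, if such a node exists. A step that does not use a default pivot is a *deviation*.

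**Lemma 3.** *Generically, some $\ell$-certified pivot sequence has at most $3\ell$ deviations.*

### 5.2 LEARNING ALGORITHMS

The first algorithm uses one precision difference per setting.

**Algorithm 1** Single-node soft interventions

1. For each setting $s$, compute $D^{(s)}=\{v:\Gamma^{(s)}_{v,v}\neq0\}$.
2. List the distinct sets as $D_1,\dots,D_k$ by nonincreasing size, breaking ties by a fixed rule. Let $C_j=D_j\cup\dots\cup D_k$ and $C_{k+1}=\emptyset$.
3. Let $\mathcal E_j$ be the span of the columns of all $\Delta^{(s)}$ with $D^{(s)}\in\{D_1,\dots,D_j\}$.
4. Compute $S_j=\{v\in C_j\setminus C_{j+1}:\ e_v\in\mathcal E_j|_{C_j}\}$.
5. If $S_j$ has exactly one element, name it as the target of the settings with $D^{(s)}=D_j$. Otherwise, abstain on those settings.

**Theorem 1.** *Suppose that every setting is a single-node soft intervention and that the parameters are generic. Every target named by Algorithm 1 is correct, and the algorithm abstains on at most $2\ell$ distinct targets. It uses $O(np^3)$ arithmetic operations.*

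The second algorithm needs only one interventional setting.

**Algorithm 2** One noise intervention with many targets

1. For $r=0,1,2,\dots$, enumerate the pivot sequences of $\Gamma$ with at most $3r$ deviations.
2. Stop at the first one that is $r$-certified, and return its pairs $(v_j,b_j)$.

**Theorem 2.** *Suppose that there is one noise intervention and that the parameters are generic. Algorithm 2 uses $p^{O(\ell+1)}$ arithmetic operations and returns $k$ pairs with distinct nodes. For at least $k-6\ell$ of them, $v_j$ is a true target and $b_j$ is its vector of total effects. In particular, $\hat{\mathbf I}=\{v_1,\dots,v_k\}$ satisfies $|\hat{\mathbf I}\,\triangle\,\mathbf I|\le12\ell$.*

The errors do not accumulate over several noise interventions.

**Corollary 1.** *Suppose that all $n$ settings are noise interventions and that the parameters are generic.*

*(a) The guarantee of Theorem 2 holds for the union $\mathbf I$. For each correct pair, the settings that target $v_j$ are also recovered.*

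*(b) Suppose in addition that each setting has at most one target that appears in no other setting. Then all but at most $2\ell$ targets can be named, with no wrong name, using one simultaneous diagonalization and polynomially many further operations.*

For example, part (b) applies when the same unknown set is perturbed twice at generic strengths.

**Finite samples.** Both algorithms can be run using only rank tests, on matrices that are rational in the covariances and regular at their true values. Suppose that each setting provides $N$ independent samples with finite fourth moments. These matrices are then estimated with error $O_P(N^{-1/2})$. Count the singular values above $N^{-1/4}$ in each test. By induction over the finitely many tests, the sample run makes the same decisions as the population run with probability tending to one.

### 5.3 LOWER BOUNDS

An *estimator* is any measurable function of the population covariances. It may know $\ell$ and use unlimited time. With Gaussian noise the covariances determine the distributions, so the next results also limit methods that use the full distributions.

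**Theorem 3.** *Let $\ell\ge1$ and $p=4\ell$.*

*(a) Consider any estimator that names at most one node per setting. There is a structure with $\ell$ latent nodes and $2\ell$ single-node noise interventions, on distinct targets, for which it names no target correctly on a parameter set of positive measure.*

*(b) For any estimator $\hat{\mathbf I}$, there is a structure with $\ell$ latent nodes and one noise intervention for which $|\hat{\mathbf I}\,\triangle\,\mathbf I|\ge2\ell$ on a parameter set of positive measure.*

Theorem 1 allows weight changes, and Theorem 2 allows many targets in one setting. The two freedoms cannot be combined at the same error rate.

**Theorem 4.** *Let $\ell,d\ge1$ and $p=\ell(2^{d+1}-2)$. For any estimator $\hat{\mathbf I}$, there is a structure with $\ell$ latent nodes and one soft intervention that changes edge weights for which $|\hat{\mathbf I}\,\triangle\,\mathbf I|\ge\ell d/2$ on a parameter set of positive measure.*

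## 6 COMPARISON TO THE RELATED WORK

Partition $\mathbf V$ into $k$ groups of size $g\ge2$. In each group, choose a root and draw edges from it to the other members. Add one latent node $z$ that is a parent of every observed node. The targets are the roots, so $\ell=1$.

In the augmented graph of Jaber et al. [2020], each auxiliary node $F$ is a source whose children are roots. Call the groups of those roots the groups of $F$. For a conditioning set $S$, the separations are as follows.

- Two observed nodes are never separated, because $z$ is their common parent.
- $F$ is separated from an observed node $v$ exactly when no group of $F$ meets $S\cup\{v\}$. In that case $F$ has no descendant in $S\cup\{v\}$. Otherwise, for some root $x$, one of the paths $F\to v$, $F\to x\to v$ and $F\to x\leftarrow z\to v$ is open.
- Two auxiliary nodes are connected exactly when each has a group that meets $S$, by the same reasoning.

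None of these statements depends on the choice of roots. Hence conditional independence and invariance tests cannot distinguish any of the $g^k$ choices, and the set of effective targets is all of $\mathbf V$.

In contrast, with one setting per root, Algorithm 1 generically names at least $k-2$ roots. With one noise intervention on all roots, Algorithm 2 generically recovers at least $k-6$ roots and their total effects.

## 7 CONCLUSION

In generic linear SEMs under single-node or noise interventions, confounding hides a number of targets at most proportional to the number of their latent parents. This holds for every DAG, including those in which invariance tests identify no target.

Several questions remain open. For one noise intervention, the optimal worst-case size of $\hat{\mathbf I}\,\triangle\,\mathbf I$ is located only between $2\ell$ and $12\ell$. We do not know whether the exponent in Theorem 2 must depend on $\ell$, and we have no upper bound matching Theorem 4. The statistical guarantee is pointwise consistency, and this paper reports no experiments.

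## References

V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40(4), 2012.

M. Drton, B. Sturmfels, and S. Sullivant. Algebraic factor analysis: Tetrads, pentads and beyond. *Probability Theory and Related Fields*, 138, 2007.

B. Frot, P. Nandy, and M. H. Maathuis. Robust causal structure learning with some hidden variables. *Journal of the Royal Statistical Society, Series B*, 81(3), 2019.

I. M. Gelfand and V. V. Serganova. Combinatorial geometries and torus strata on homogeneous compact manifolds. *Russian Mathematical Surveys*, 42(2), 1987.

A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. In *Proc. NeurIPS*, 2020.

J. Li, B. B. Chu, I. F. Scheller, J. Gagneur, and M. H. Maathuis. Root cause discovery via permutations and Cholesky decomposition. *arXiv:2410.12151*, 2024.

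P. Li. Common-DAG support from targeted covariance changes under confounding. *arXiv:2611.15052*, 2026.

J. M. Mooij, S. Magliacane, and T. Claassen. Joint causal inference from multiple contexts. *Journal of Machine Learning Research*, 21(99), 2020.

D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. BackShift: Learning causal cyclic graphs from unknown shift interventions. In *Proc. NeurIPS*, 2015.

D. Schkoda and D. Janzing. Root cause analysis of outliers in unknown cyclic graphs. In *Proc. AISTATS*, 2026. arXiv:2510.06995.

C. Squires, A. Seigal, S. Bhate, and C. Uhler. Linear causal disentanglement via interventions. In *Proc. ICML*, 2023.

A. Taeb, J. L. Gamella, C. Heinze-Deml, and P. Bühlmann. Learning and scoring Gaussian latent variable causal models with unknown additive interventions. *arXiv:2101.06950*, 2021.

B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Scalable intervention target estimation in linear models. In *Proc. NeurIPS*, 2021.

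B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Intervention target estimation in the presence of latent variables. In *Proc. UAI*, 2022.

H. J. Woerdeman. Minimal rank completions for block matrices. *Linear Algebra and its Applications*, 121, 1989.

D. Xu, A. Hyvärinen, and S. Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. *arXiv:2610.28134*, 2026.

Y. Yang, S. Salehkaleybar, and N. Kiyavash. Learning unknown intervention targets in structural causal models from heterogeneous data. In *Proc. AISTATS*, 2024.

Y. Zhang and H. Li. Causal network discovery from interventional count data with latent linear DAGs. *arXiv:2603.25838*, 2026.

# Supplementary Material

## A RIGIDITY OF FLAGS

This section proves the linear-algebra result behind Lemma 2.

A *flag* $\mathcal F$ on a finite set $E$ is a chain $0=F_0\subseteq\dots\subseteq F_k=\mathbb R^E$ whose dimension grows by at most one at each step. Let $W$ be a positive diagonal matrix. For each step $j$ at which the dimension grows, take a unit vector in $WF_j$ orthogonal to $WF_{j-1}$. These vectors are the columns of an orthogonal matrix $O_W$. Define $R(\mathcal F)$ as the largest off-diagonal rank of $O_W^\top\Lambda O_W$ over all positive diagonal $W$ and $\Lambda$.

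For $t\in E$, define

$$\alpha(t)=\min\{j:\ x_t\ne0\text{ for some }x\in F_j\},\qquad \omega(t)=\min\{j:\ e_t\in F_j\}.$$

Clearly $\alpha(t)\le\omega(t)$. Call $t$ *split* if equality holds, and *mixed* otherwise. If $t$ is split with value $j$, then $F_j=F_{j-1}\oplus\mathbb Re_t$, so no other coordinate has $\alpha=j$. In particular, distinct split coordinates have distinct values.

**Lemma 4.** *A flag $\mathcal F$ has at most $4R(\mathcal F)$ mixed coordinates.*

**Proof.** *Step 1: degeneration.* For $T\subseteq E$, define flags $\mathcal F'$ on $T$ and $\mathcal F''$ on $E\setminus T$ by $F_j'=F_j|_T$ and $F_j''=F_j\cap\mathbb R^{E\setminus T}$. We claim that

$$R(\mathcal F)\ge R(\mathcal F')+R(\mathcal F'').\tag{3}$$

Since $\dim F_j=\dim F_j'+\dim F_j''$, each increase in dimension occurs in exactly one of the two flags. Take matrices $W',\Lambda'$ and $W'',\Lambda''$ attaining the two maxima. Set $W=\tau W'\oplus W''$ and $\Lambda=\Lambda'\oplus\Lambda''$.

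Extend a basis of $F_j''$ to a basis of $F_j$, apply $W$, and divide the added vectors by $\tau$. This shows that $WF_j\to W'F_j'\oplus W''F_j''$ as $\tau\to\infty$, so the orthogonal projectors converge too. Up to signs and a simultaneous permutation of rows and columns,

$$O_W^\top\Lambda O_W\ \longrightarrow\ (O_{W'}^\top\Lambda'O_{W'})\oplus(O_{W''}^\top\Lambda''O_{W''}).$$

The limit has a nonzero off-diagonal minor of size $R(\mathcal F')+R(\mathcal F'')$. This minor is also nonzero for large $\tau$, which proves (3).

*Step 2: contracting one coordinate.* To *contract* $i$, replace each $F_j$ by $F_j\cap\{x_i=0\}$. For $t\ne i$, this preserves $\omega(t)$ and does not decrease $\alpha(t)$. Hence split coordinates stay split. The coordinate $x_t$ vanishes on the new $F_j$ exactly when $x_t=cx_i$ on the old $F_j$ for some $c$. This has two consequences.

- **(i)** $\alpha(t)$ increases if and only if $\alpha(t)=\alpha(i)$. Indeed, if $x_t=cx_i$ on $F_{\alpha(t)}$, then $c\ne0$ and the two values of $\alpha$ agree. Conversely, if they agree, both coordinates vanish on the hyperplane $F_{\alpha(t)-1}$ of $F_{\alpha(t)}$, so they are proportional on $F_{\alpha(t)}$.
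- **(ii)** If a mixed $t$ becomes split, then $\alpha(t)=\alpha(i)$ and $\omega(t)\le\omega(i)$. The equality follows from (i). Also $x_t=cx_i$ on $F_{\omega(t)-1}\supseteq F_{\alpha(t)}$, so $c\ne0$ and $e_i\notin F_{\omega(t)-1}$.

*Step 3: induction on $|E|$.* Suppose first that $\alpha$ is injective. Its values are steps at which the dimension grows, so $\{t:\alpha(t)\le j\}$ has at most $\dim F_j$ elements. As $F_j$ is supported on this set, it equals the corresponding coordinate subspace. Thus every coordinate is split.

Otherwise, let $j^*$ be the largest value that $\alpha$ takes at least twice, and let $S=\alpha^{-1}(j^*)$. Order $S$ by nondecreasing $\omega$, let $i,i'$ be its first two elements, and put $T=\{i,i'\}$.

The first nonzero space of $\mathcal F'$ is spanned by a vector with two nonzero entries. Any $\Lambda'$ with distinct entries then gives a nonzero off-diagonal entry, so $R(\mathcal F')=1$. By (3), $R(\mathcal F'')\le R(\mathcal F)-1$.

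The flag $\mathcal F''$ is obtained by contracting $i$ and then $i'$. We count the mixed coordinates $t\notin T$ that become split.

- If $t\in S$, then (ii) gives $\omega(t)\le\omega(i')$, and the choice of $i'$ forces equality. Split coordinates of $\mathcal F''$ have distinct values, so there is at most one such $t$.
- If $t\notin S$, the first contraction leaves $\alpha(t)$ unchanged and raises $\alpha(i')$ above $j^*$, by (i). By (ii), $\alpha(t)$ must equal this raised value. The maximality of $j^*$ allows at most one such $t$.

Counting $i$ and $i'$ as well, $\mathcal F$ has at most four more mixed coordinates than $\mathcal F''$. By induction, it has at most $4R(\mathcal F'')+4\le4R(\mathcal F)$. ∎

## B TECHNICAL PROOFS

Call $P\subseteq\mathbf I$ *initial* if it contains every target that is an ancestor of one of its members. For such $P$, let $C(P)=\bigcup_{t\in\mathbf I\setminus P}\mathsf{de}(t)$. A target $i\notin P$ is *available* if $P\cup\{i\}$ is initial. We use the following facts:

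$$\mathsf{an}(t)\cap C(P)=\emptyset\ \text{ for }t\in P,\qquad \mathsf{an}(i)\cap C(P)=\{i\}\ \text{ for available }i.\tag{4}$$

Indeed, a node in $\mathsf{an}(t)\cap C(P)$ descends from some $t'\in\mathbf I\setminus P$, which is then an ancestor of $t$. This is impossible if $t\in P$. If $t$ is available, it forces $t'=t$, and the node is $t$ by acyclicity.

**Proof of Lemma 1.** Let $z$ range over the latent parents of targets, and let $c_z=\mathrm{Cov}(X_{\mathbf V},X_z)$. Define $\mathcal U$ as the span of the vectors $\Theta c_z$. For $i\in\mathbf I$, equation (1) reads

$$m_i^\top X_{\mathbf V}=\epsilon_i+\sum_zB_{z,i}X_z .\tag{5}$$

Taking covariances with $X_{\mathbf V}$ gives $\Sigma m_i=\sigma_i^2a_i+\sum_zB_{z,i}c_z$. This proves (a), with $u_i=-\sigma_i^{-2}\sum_zB_{z,i}\Theta c_z$.

Taking covariances of (5) with $\epsilon_t$ and using (a) gives

$$a_t^\top\Theta a_i=\sigma_i^{-2}\mathbf 1_{t=i}+\sum_z\Big(\sigma_t^{-2}\mathrm{Cov}(\epsilon_t,X_z)-a_t^\top\Theta c_z\Big)\sigma_i^{-2}B_{z,i}.$$

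The sum defines a matrix of rank at most $\ell$, which proves (b).

For (c), let $\beta$ be the change in the weights into $i$. Couple the two settings by keeping all noises except $\epsilon_i$, which is replaced by an independent $\epsilon_i'$. The observed vector becomes $X_{\mathbf V}+a_i\zeta$, where $\zeta=\beta^\top X+\epsilon_i'-\epsilon_i$. Hence $\Gamma^{(s)}=a_iw^\top+wa_i^\top$, with

$$w=\Sigma\beta_{\mathbf V}+\sum_z\beta_zc_z+\big(\tfrac12\mathrm{Var}(\zeta)-\sigma_i^2\big)a_i .$$

The diagonal of $\Gamma^{(s)}$ vanishes outside $\mathsf{de}(i)$. At $v\in\mathsf{de}(i)$, its derivative in the new noise variance is $a_i(v)^2$, so it is generically nonzero. In particular $w\ne0$, and $\mathrm{col}(\Gamma^{(s)})=\mathrm{span}(a_i,w)$.

Since $\Delta^{(s)}=-\Theta\Gamma^{(s)}(\Sigma^{(s)})^{-1}$, its column space is $\mathrm{span}(\Theta a_i,\Theta w)$. By (a) and the formula for $w$, this space lies in $\mathbb R^{\mathsf{an}(i)}+\mathcal U$. ∎

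**Proof of Theorem 1.** By Lemma 1(c), $D_j=\mathsf{de}(i_j)$ for a unique target $i_j$. A proper ancestor has strictly more descendants, so every prefix of $i_1,\dots,i_k$ is initial. Also $C_j=C(\{i_1,\dots,i_{j-1}\})$. By (4) and Lemma 1, we have $i_j\in C_j\setminus C_{j+1}$ and

$$\mathcal E_j|_{C_j}\subseteq\mathbb Re_{i_j}+\mathcal U|_{C_j}.\tag{6}$$

Moreover, $\mathcal E_j|_{C_j}$ contains $u_{i_t}|_{C_j}$ for $t<j$, as well as $\sigma_{i_j}^{-2}e_{i_j}+u_{i_j}|_{C_j}$.

*Abstentions.* If $u_{i_j}$ lies in the span of $u_{i_1},\dots,u_{i_{j-1}}$, then $i_j\in S_j$. Since $\dim\mathcal U\le\ell$, this holds for all but at most $\ell$ indices.

If $S_j$ contains some $v\ne i_j$, then (6) gives $u\in\mathcal U$ with $u|_{C_j}=e_v-ce_{i_j}$. This vector is nonzero on $C_j$ and zero on $C_{j+1}$. Hence $\dim\mathcal U|_{C_{j+1}}<\dim\mathcal U|_{C_j}$, which also happens for at most $\ell$ indices. Therefore $S_j=\{i_j\}$ for all but at most $2\ell$ indices.

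*Correctness.* Write $i=i_j$, and suppose that $S_j$ contains some $v\ne i$. We show that it also contains $i$, so that the algorithm abstains.

Multiply the observational weights of all edges leaving $i$ by $1+\theta$. The settings that define $\mathcal E_j$ target no proper descendant of $i$. In these settings and in the observational one, the rescaling therefore replaces $X_{\mathbf V}$ by $GX_{\mathbf V}$, with the same matrix

$$G=\mathrm{Id}+\theta(a_i-e_i)e_i^\top,\qquad\det G=1 .$$

Thus $\mathcal E_j$ is replaced by $G^{-\top}\mathcal E_j$.

For small $\theta\neq0$ the new parameters are still generic. The condition $v\in S_j$ is an equality of two ranks, so it persists. Choose $x\in G^{-\top}\mathcal E_j$ with $x|_{C_j}=e_v$. Since $a_i$ is supported on $C_j$,

$$(G^\top x)|_{C_j}=e_v+\theta a_i(v)e_i\in\mathcal E_j|_{C_j}.$$

We have $a_i(v)\ne0$ because $v\in C_j\setminus C_{j+1}\subseteq\mathsf{de}(i)$. Subtracting $e_v$ shows that $i\in S_j$.

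*Cost.* The inverses and the bases of the spaces $\mathcal E_j$ cost $O(np^3)$ operations. Each $S_j$ is read from one reduced echelon form, and $k\le n$. ∎

**Pivot sequences as flags.** Let $A$ be the matrix with columns $a_i$, $i\in\mathbf I$, and let $f_v\in\mathbb R^{\mathbf I}$ be its row $v$. The rows span $\mathbb R^{\mathbf I}$, because those indexed by $\mathbf I$ form a unit triangular matrix. Write $\delta=\mathrm{diag}(\delta_i)$. By (2), $\Gamma_{v,w}=f_v^\top\delta f_w$.

Under the form $x^\top\delta y$, the Gram determinant of any linearly independent set of rows is positive when all $\delta_i>0$. It is therefore generically nonzero, and the form is nondegenerate on every subspace spanned by rows.

Definition 1 is then Gram–Schmidt orthogonalization for this form. Let $F_j=\mathrm{span}(f_{v_1},\dots,f_{v_j})$, and let $g_j\in f_{v_j}+F_{j-1}$ be $\delta$-orthogonal to $F_{j-1}$. Each diagonal entry of $\Gamma_{j-1}$ is a ratio of Gram determinants, so

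$$C_j=\{v:f_v\notin F_{j-1}\},\qquad b_j\propto A\delta g_j .\tag{7}$$

It follows that there are exactly $k$ steps, that $b_j$ is supported on $C_j$, and that $C_{j+1}\subseteq C_j\setminus\{v_j\}$.

**Proof of Lemma 2.** *Step 1: most columns are total effects.* Fix the nodes $v_1,\dots,v_k$ of an $r$-certified sequence. Up to nonzero scalings of its rows and columns, $Z$ equals

$$\tilde Z=\big(g_j^\top\delta A^\top\Theta A\,\delta g_l\big)_{j,l}.$$

This matrix is rational in the parameters. It is defined wherever $\det\Sigma$ and the Gram determinants of the prefixes of $f_{v_1},\dots,f_{v_k}$ are nonzero. Its off-diagonal minors of size $r+1$ vanish at a generic parameter, so they vanish identically.

We evaluate them at other parameter values. Keep $B$ fixed, which fixes $A$ and the flag $\mathcal F=(F_j)$. Set all latent noise variances to zero. Then $\Sigma=\sum_{v\in\mathbf V}\sigma_v^2a_va_v^\top$. The vectors $a_v$ form a basis of $\mathbb R^{\mathbf V}$, so $\Sigma$ is invertible and $A^\top\Theta A=\mathrm{diag}(\sigma_i^{-2})_{i\in\mathbf I}$.

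Next take $\delta=W^2$ for any positive diagonal $W$. The vectors $Wg_j$ are nonzero multiples of the columns of $O_W$, and

$$\tilde Z_{j,l}=(Wg_j)^\top\Lambda(Wg_l),\qquad \Lambda=\mathrm{diag}(\delta_i/\sigma_i^2).$$

By varying the $\sigma_i$, we obtain every positive diagonal $\Lambda$. Hence $R(\mathcal F)\le r$. By Lemma 4, at least $k-4r$ coordinates are split.

Return to the true parameters. If $i$ is split with value $j$, then $e_i$ lies in $F_j$ and is $\delta$-orthogonal to $F_{j-1}$. Thus $g_j\propto e_i$ and $b_j\propto a_i$. Call such a step *pure*, and write $i_j=i$. There are at least $k-4r$ pure steps.

*Step 2: most pure steps have the correct pivot.* Let $J$ be the set of pure steps with $v_j\ne i_j$. Let $\mathcal Y$ be the span of the vectors $\Theta b_j$ over the charged steps, so $\dim\mathcal Y\le r$. The sets $C_j\setminus\{v_j\}$ decrease. By induction, every $\Theta b_j$ agrees on $C_j\setminus\{v_j\}$ with a vector in $\mathcal Y$.

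For $j\in J$, Lemma 1(a) now gives $y_j\in\mathcal Y+\mathcal U$ that agrees with $m_{i_j}$ on $C_j\setminus\{v_j\}$. This set contains $i_j$, so $y_j(i_j)=1$.

Let $l\in J$ with $l>j$. Then $i_l\in C_l\subseteq C_j\setminus\{v_j\}$, so $y_j(i_l)=m_{i_j}(i_l)$. If this entry were nonzero, $i_l$ would be a parent of $i_j$. Since $b_j(v_j)=1$, we would have

$$v_j\in\mathsf{de}(i_j)\subseteq\mathsf{de}(i_l)=\mathrm{supp}(b_l)\subseteq C_l,$$

which is false. Hence $(y_j(i_l))_{j,l\in J}$ is unit triangular. The vectors $y_j$ are independent, and $|J|\le r+\ell$.

Every pure step outside $J$ has $v_j=i_j$, and the normalization $b_j(v_j)=1$ gives $b_j=a_{v_j}$. At most $4r+(r+\ell)$ steps remain. ∎

**Proof of Lemma 3.** We construct a sequence with the following invariant. Before step $j$, there are targets $i_1,\dots,i_{j-1}$ whose prefixes are initial and satisfy $F_t=\mathbb R^{\{i_1,\dots,i_t\}}$. Write $P=\{i_1,\dots,i_{j-1}\}$. By (7), the invariant gives

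$$b_t\propto a_{i_t}\ \ (t<j),\qquad C_j=C(P),\qquad \Gamma_{j-1}=\sum_{t\in\mathbf I\setminus P}\delta_ta_ta_t^\top .$$

Call $v\in C_j$ *simple* if it has exactly one ancestor $i$ in $\mathbf I\setminus P$. Such an $i$ is available, and pivoting on $v$ preserves the invariant with $i_j=i$. Available targets are themselves simple. We follow three rules.

1. If the default pivot exists and is simple, take it.
2. If there is no default pivot, take any available target.
3. If the default pivot $v$ is not simple, let $i,i'$ be its first two ancestors in $\mathbf I\setminus P$ in a topological order. Take $i$ and then $i'$. Each is available when taken.

*The certificate.* Default steps are free, and every other step pivots on an available target $i$. By (4) and Lemma 1(a), $\Theta a_i$ agrees with $u_i$ on $C_j\setminus\{i\}$, and $\Theta a_t$ agrees with $u_t$ there for $t\in P$. The step can therefore be charged only if $u_i\notin\mathrm{span}\{u_t:t\in P\}$. This happens at most $\ell$ times. Since every $b_j$ is proportional to $a_{i_j}$, Lemma 1(b) bounds the off-diagonal rank of $Z$ by $\ell$. The sequence is $\ell$-certified.

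*The deviations.* Rule 2 always produces a charged step, so it is used at most $\ell$ times.

Consider a use of Rule 3 at step $j$, and write $C=C_j$. Pivoting on $v$ would be free, so

$$\sum_{t\in\mathbf I\setminus P}\delta_t\,a_t(v)\,(\Theta a_t)|_C\ \in\ \mathcal Q,\qquad \mathcal Q=\mathrm{span}\{(\Theta a_t)|_C:t\in P\}+\mathbb Re_v .$$

This is a rank condition at a generic parameter, so it persists when $\delta$ varies in a neighborhood. Neither $\mathcal Q$ nor the vectors $a_t$ and $\Theta a_t$ depend on $\delta$. Hence each summand lies in $\mathcal Q$.

Now $a_i(v)$ and $a_{i'}(v)$ are nonzero, and $\mathcal Q\subseteq\mathcal U|_C+\mathbb Re_v$. By Lemma 1(a),

$$m_i|_C,\ m_{i'}|_C\in\mathcal U|_C+\mathbb Re_v .$$

These two vectors are independent, because $m_i|_C=e_i$ and $m_{i'}(i')=1$. Some nonzero combination of them therefore lies in $\mathcal U|_C$. By (4), this combination vanishes on $C_{j+2}=C(P\cup\{i,i'\})$. Thus $\dim\mathcal U|_{C_{j+2}}<\dim\mathcal U|_{C_j}$.

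Rule 3 is consequently used at most $\ell$ times, with at most two deviations each time. The total is at most $3\ell$. ∎

**Proof of Theorem 2.** By Lemma 3, the algorithm stops at some $r\le\ell$. By Lemma 2, at most $5r+\ell\le6\ell$ returned pairs are incorrect.

A sequence is determined by the positions and pivots of its deviations, so round $r$ examines at most $(kp+1)^{3r}$ sequences. Each needs polynomially many rank computations and at most $k^{2r+2}$ minors. The total cost is $p^{O(\ell+1)}$. ∎

**Proof of Corollary 1.** Write $\Gamma^{(s)}=A\delta^{(s)}A^\top$, and let $\Gamma$ and $\delta$ be the averages over $s$. Then $\Sigma+\Gamma$ is the covariance of one noise intervention on $\mathbf I$. Its parameters are the image of the original ones under a surjective linear map, so they are generic. Theorem 2 applies.

Let $b$ be the matrix with the returned columns $b_j$, and write $b=AT$. If $b_j=a_i$, then $g_j\propto e_i$, and orthogonality gives $g_l(i)=0$ for $l\ne j$. By (7), the only nonzero entry in row $i$ or column $j$ of $T$ is $T_{i,j}=1$. The computable matrix

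$$b^+\Gamma^{(s)}(b^+)^\top=T^{-1}\delta^{(s)}T^{-\top}$$

therefore has $(j,j)$ entry $\delta_i^{(s)}$. Here $+$ denotes the pseudoinverse. This proves (a).

For (b), we use simultaneous diagonalization as in Rothenhäusler et al. [2015]. We have $\Gamma^{(s)}\Gamma^+a_i=(\delta_i^{(s)}/\delta_i)a_i$. By assumption, the profiles $(\delta_i^{(s)})_s$ of two targets have different supports, or a common support of size at least two. Generically they are not proportional. The joint eigenspaces in $\mathrm{col}(\Gamma)$ are thus the lines $\mathbb Ra_i$.

Choose a nonzero $\tilde a_i$ on each line, and run Algorithm 1 on the matrices $\Sigma+\tilde a_i\tilde a_i^\top$. These are covariances of single-node noise interventions. The run does not depend on the chosen scales, so Theorem 1 applies. ∎

**Proof of Theorem 3.** We first construct a model on four observed nodes. Consider triples $(\Sigma,a,b)$ with $a\in\mathbb R^4$ and $b\in\mathbb R^{\{3,4\}}$, representing the covariances $\Sigma$, $\Sigma+aa^\top$ and $\Sigma+bb^\top$. These triples have $16$ coordinates. Set $q=\Theta a$, $q'=\Theta b$ and $\gamma=a^\top\Theta b$. At

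$$\Sigma=\mathrm{Id}_2\oplus\begin{pmatrix}5&3\\3&2\end{pmatrix},\qquad a=(1,1,7,4),\qquad b=(0,0,1,1),$$

we have $q=(1,1,2,-1)$, $q'=(0,0,-1,2)$ and $\gamma=1$. On a neighborhood $\mathcal O$ of this triple, the free entries of $a$ and $b$ are positive and $\gamma\,q(v)\,q'(v)<0$ for $v=3,4$.

We show that every point of $\mathcal O$ is explained by every choice of targets $i\in\{1,2\}$ and $i'\in\{3,4\}$. Let $\bar\imath$ and $v$ be the other members of these two pairs. Define

$$\tau=-\frac{\gamma\,q(v)}{q'(v)}>0,\qquad y=\frac{a^\top q+\tau}{a(i)}\,e_i-q,\qquad \Theta_0=\Theta+\frac{yy^\top}{\tau}.$$

Then $y^\top a=\tau$ and $y^\top b=-\gamma$. Hence

$$\Theta_0a=q+y\propto e_i,\qquad (\Theta_0b)(v)=q'(v)+\gamma\,q(v)/\tau=0 .\tag{8}$$

Factor $\Theta_0^{-1}=TDT^\top$, with $D$ positive diagonal and $T$ unit lower triangular in the order $(i,\bar\imath,i',v)$. By (8), $a$ is proportional to the first column of $T$. The vector $b$ is a combination of the last two columns. After multiplication by $\Theta_0$, the third column vanishes at $v$ and the fourth does not. So (8) makes $b$ proportional to the third column.

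By the Sherman–Morrison formula, $\Sigma=TDT^\top+hh^\top$ for a real vector $h$. This is an SEM on the complete DAG in the stated order, with one latent parent of all four nodes. Its weights from the latent node are $T^{-1}h$ when the latent variance is one, and rescaling them allows any other latent variance. Raising the noise variance of $i$ by $a(i)^2$ adds $aa^\top$ to $\Sigma$. Raising that of $i'$ by $b(i')^2$ adds $bb^\top$.

Take $\ell$ disjoint copies. Every point of $\mathcal O^\ell$ is explained by each of the $4^\ell$ structures that choose one target from each of the $2\ell$ pairs.

- For (a), apply the $2\ell$ variance changes in separate settings. At each point, some structure avoids the estimator's answer in every setting.
- For (b), apply them in one setting. At each point, some structure has a target set that disagrees with $\hat{\mathbf I}$ inside every pair.

In both cases, one structure has this property on a subset of $\mathcal O^\ell$ of positive measure. With the latent variances fixed, the structure has $16$ parameters per copy: ten weights, four variances and two positive variance changes. They map smoothly to the triples. A smooth map between spaces of equal dimension sends null sets to null sets, so the preimage of that subset has positive measure. This holds for all values of the latent variances, and Fubini's theorem completes the proof. ∎

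**Proof of Theorem 4.** Take a complete DAG on $1,\dots,2^{d+1}-2$, with a latent parent $z$ of all nodes. In structure $\mathcal S_1$, every observed node is a target. In structure $\mathcal S_2$, the $d$ nodes $t_j=2^{j+1}-2$, $1\le j\le d$, are not targets and all others are. In both, every weight into a target changes.

We show that the map from the parameters of $\mathcal S_2$ to the pair of covariances has a surjective differential at some point. It suffices to do this with $\mathrm{Var}(X_z)=1$ held fixed.

*Coordinates.* In one setting, let $\rho_u^\top X_{\mathbf V}$ be the residual of the linear regression of $X_u$ on the earlier observed variables. Let $\nu_u$ be its variance, and let $\gamma_u=\mathrm{Cov}(X_z,\rho_u^\top X_{\mathbf V})/\nu_u$. The pairs $(\rho_u,\nu_u)$ are smooth coordinates on positive definite matrices.

The residuals are uncorrelated. The regression of $X_z$ on the variables before $u$ therefore has coefficient vector and error variance

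$$\lambda_u=\sum_{w<u}\gamma_w\rho_w,\qquad c_u=1-\sum_{w<u}\gamma_w^2\nu_w>0 .$$

If the equation of $u$ is $X_u=\beta_u^\top X_{\mathbf V}+h_uX_z+\epsilon_u$, then

$$\rho_u=e_u-\beta_u-h_u\lambda_u,\qquad \nu_u=\sigma_u^2+h_u^2c_u,\qquad \gamma_u=h_uc_u/\nu_u .$$

Given the parameters of the earlier nodes, these formulas can be inverted smoothly. We may replace $(\beta_u,h_u,\sigma_u^2)$ by $(\rho_u,\nu_u,\gamma_u)$, subject only to $\nu_u>0$ and $\gamma_u^2\nu_u<c_u$. We may instead use $(\rho_u,\nu_u,h_u)$, subject only to $\nu_u>h_u^2c_u$.

Mark interventional quantities with primes. At a target, use the coordinates $(\rho_u,\nu_u,\gamma_u)$ and $(\rho_u',\nu_u',\gamma_u')$. At a non-target $t$, use $(\rho_t,\nu_t,h_t)$. Every coordinate of the covariance pair is now a parameter, except for

$$\rho_t'=\rho_t+h_t(\lambda_t-\lambda_t'),\qquad \nu_t'=\nu_t+h_t^2(c_t'-c_t)\tag{9}$$

at the non-targets. It remains to make the Jacobian of (9), with respect to the $\gamma_u$ and $\gamma_u'$ at the targets, have full row rank.

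*The Jacobian.* Put $t_0=0$, and group the targets into the intervals between consecutive non-targets. Equation (9) involves only earlier nodes, so the Jacobian is block triangular.

Consider $t=t_j$ and write $t^-=t_{j-1}$, so that $t=2t^-+2$. The diagonal block has the columns

$$(h_t\rho_u,\ 2h_t^2\gamma_u\nu_u)\quad\text{and}\quad-(h_t\rho_u',\ 2h_t^2\gamma_u'\nu_u'),\qquad t^-<u<t,$$

in $\mathbb R^{t-1}\times\mathbb R$. On this interval, choose $\nu_u=\nu_u'=1$ and $\rho_u=e_u$. Choose $\rho_u'=e_u+e_{u-t^-}$ for $u\le2t^-$, and $\rho_{t-1}'=e_{t-1}$. Set all $\gamma_u$ and $\gamma_u'$ to zero, except for a small nonzero $\gamma_{t-1}$. Finally, take $\rho_t=e_t$, $\nu_t=1$ and a small nonzero $h_t$. These choices are feasible successively for $j=1,\dots,d$.

The columns with $u\le2t^-$ span the first $t-2$ coordinates. The two columns with $u=t-1$ span the last two. Every diagonal block thus has full row rank, and the differential is surjective.

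*Conclusion.* Take $\ell$ disjoint copies of each structure, so that the data range over pairs of block-diagonal covariances. The parameter space of $\mathcal S_2$ lies inside that of $\mathcal S_1$, so both maps are submersions at the constructed point. Hence there is a neighborhood of its image in which every subset of positive measure has a preimage of positive measure under both maps.

The two target sets differ in $\ell d$ nodes. At each point of the neighborhood, $\hat{\mathbf I}$ therefore differs from one of them in at least $\ell d/2$ nodes. For one of the two structures this happens on a subset of positive measure, and hence on a parameter set of positive measure. ∎
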